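# Nesterov's method has an exact error threshold, set by Hessian damping

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (n.d.) derived Nesterov's method from a differential equation with Hessian damping, and proved that the rate $O(1/k^2)$ survives gradient errors with $\sum k|e_k|<\infty$. We replace this sufficient condition by a necessary and sufficient one. Given bounds, nonincreasing in time, on the sums of the weighted errors over windows of each length, we determine the worst case value of $f(x_N)-f^*$ for every $N$, up to a universal constant factor. The errors may be adversarial, or random with arbitrary dependence. For pairwise orthogonal errors of decreasing weighted size, the exact condition is $\sum (k|e_k|)^{4/3}<\infty$.

In the strongly convex case, the accelerated rate $\theta^k$ holds if and only if $|e_k|=O(\theta^{k/2})$. We obtain the sharp order of its constant from windows of length $(L/\mu)^{1/4}$.

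## 1 Introduction

Anonymous (n.d.), cited below as HD, obtained Nesterov's method for a convex, $L$-smooth function $f$ by discretizing the system

$$\dot x=\tfrac2t(v-x)-\tfrac1{\sqrt L}(\nabla f(x)+e),\qquad \dot v=-\tfrac t2(\nabla f(x)+e). \tag{H-Sys}$$

When the error $e$ vanishes, this is the equation of Su et al. (2014) with Hessian damping added. Theorem 4.2 and Corollary 4.3 of HD give $f(x_k)-f^*=O(1/k^2)$ provided that

$$\sum_k k|e_k|<\infty. \tag{1}$$

Condition (1) ignores cancellation between errors. We measure cancellation by a bound $\omega_k(m)$ on the sum of $m$ consecutive weighted errors starting at step $k$. From $\omega$ we compute an explicit number $K_N$, and our main result, Theorem 4.2, states that

$$\sup\,\big(f(x_N)-f^*\big)\ \asymp\ \frac{L\,(R+K_N)^2}{N^2}$$

with universal constants, where $R$ bounds the initial distance to a minimizer. For $\omega_k(m)=s_km^H$, the number $K_N$ is the $\ell^{2/(1+H)}$ norm of $(s_k)_{k<N}$, and (1) corresponds to $H=1$. The gain for $H<1$ comes from the dissipation supplied by Hessian damping. The lower bound comes from a trajectory which travels through successive coordinates and keeps almost all the energy that the errors give it.

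When $f$ is also $\mu$-strongly convex, let $\theta=1-\sqrt{\mu/L}$. Theorem 4.7 of HD obtains the rate $\theta^k$ from summability of $\theta^{-k}|e_k|$, while Schmidt et al. (2011) need summability of $\theta^{-k/2}|e_k|$. Theorem 4.8 needs only boundedness of the latter sequence, which is also necessary.

Conditions on the norms of the errors, such as (1), appear in Schmidt et al. (2011), Attouch et al. (2021) and Salzo (2025). Martingale noise is treated by Lan (2012), Cohen et al. (2018) and Laborde & Oberman (2019). The closest result on cancellation is Theorem 4.2 of Gao et al. (2025). For a smaller step size, it bounds the objective gap through the squares of the accumulated errors, which is essentially our upper bound for $H=0$. We know of no published two-sided bound for Nesterov's method covering general $\omega$.

Several of our tools are borrowed. Window conditions are classical in stochastic approximation (Kushner & Clark, 1978), and splitting off a telescoping part of the noise goes back to Gordin (1969). Shifting the iterate by the accumulated error is the virtual iterate technique used by Gao et al. (2025). Koloskova et al. (2023) restart that shift periodically to analyze gradient descent. Shi et al. (2022) relate the discrete dissipation to Hessian damping, and Liapunov functions containing $f-|\nabla f|^2/2L$ are used by Park et al. (2023). Constructing a function from prescribed iterates and gradients follows Taylor et al. (2017).

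## 2 A first order representation for Nesterov's method with errors

We work in a separable real Hilbert space, and $f$ has a minimizer $x^*$. For a random vector we write $\|X\|=(\mathbb E|X|^2)^{1/2}$. Initial points are deterministic. In the discrete time proofs we normalize $L=1$, $x^*=0$ and $f^*=0$, by translating and dividing $f$ and $e_k$ by $L$.

### 2.1 Convex case

Put $\tau_k=(k+2)/2$. The scheme of HD with time step $1/\sqrt L$ is

$$y_k=\frac{kx_k+2v_k}{k+2},\qquad x_{k+1}=y_k-\frac{g_k+e_k}{L},\qquad v_{k+1}=v_k-\tau_k\frac{g_k+e_k}{L}, \tag{Nest-C}$$

where $g_k=\nabla f(y_k)$. The *weighted errors* are $\varepsilon_k=\tau_ke_k/L$, with $\varepsilon_{-1}=0$.

**Lemma 2.1.** *Let (Nest-C) hold with $L=1$ and arbitrary vectors $g_k$. Put $\gamma_k=\tau_kg_k$ and $p_k=y_k-g_k=x_{k+1}+e_k$. Then*

$$x_{k+1}=\frac{kx_k+2v_{k+1}}{k+2},\qquad k(k+1)x_k=\sum_{j\le k}2jv_j, \tag{2}$$

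$$\tau_kp_k-(\tau_k-1)p_{k-1}=v_k-\gamma_k-\tfrac{k}{k+1}\varepsilon_{k-1}. \tag{3}$$

*Proof.* Eliminating $g_k+e_k$ gives the first identity, which telescopes to the second. For (3), use $\tau_ky_k-(\tau_k-1)x_k=v_k$. At $k=0$ the coefficient of $p_{-1}$ is zero. □

**Lemma 2.2.** *Let $f$ be convex and $1$-smooth, with minimum $f(0)=0$. Put $p(y)=y-\nabla f(y)$ and $\phi(y)=f(y)-\frac12|\nabla f(y)|^2$. For all $y,y',e$ and $\lambda\in[0,1]$,*

$$\phi(y)-\lambda\phi(y')\le\langle\nabla f(y),\,p(y)-\lambda p(y')\rangle, \tag{4}$$

$$f(p(y)-e)\le\phi(y)+\tfrac12|e|^2. \tag{5}$$

*In particular $\phi\ge0$.*

*Proof.* For $\lambda=1$, (4) is a rearrangement of
$$f(y')\ge f(y)+\langle\nabla f(y),y'-y\rangle+\tfrac12|\nabla f(y')-\nabla f(y)|^2$$
(Nesterov, 2013, Theorem 2.1.5). Taking $y'=0$ gives the case $\lambda=0$, and the other cases are convex combinations. Inequality (5) is the quadratic upper bound for $f$ at $y$. □

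### 2.2 Strongly convex case

Let $f$ be $\mu$-strongly convex with $\mu<L$, and put $q=\sqrt{\mu/L}$, $\theta=1-q$. The scheme is now

$$y_k=\frac{x_k+qv_k}{1+q},\qquad x_{k+1}=y_k-\frac{g_k+e_k}L,\qquad v_{k+1}=\theta v_k+qy_k-\frac{g_k+e_k}{qL}. \tag{Nest-SC}$$

For this scheme, with $L=1$, we redefine $\gamma_k=(g_k-q^2y_k)/q$ and $\varepsilon_k=e_k/q$. We also set

$$w_k=\frac{x_k-qv_k}5,\quad z_k=v_k+w_k,\quad \delta=\frac{q\theta}5,\quad\rho=\theta-\delta,\quad A=\begin{pmatrix}\theta+\delta&-\delta\\ \delta&\theta-\delta\end{pmatrix}.$$

**Lemma 2.3.** *The operator norm of $A$ is at most $\sqrt\rho$, and*

$$(z_{k+1},w_{k+1})=A(z_k,w_k)-(\gamma_k+\varepsilon_k,0),\qquad x_{k+1}-\rho x_k=qz_{k+1}.$$

*Proof.* The scheme gives $v_{k+1}=\theta v_k-\gamma_k-\varepsilon_k$ and $x_{k+1}=\theta x_k+qv_{k+1}$. Thus $w_{k+1}=\theta x_k/5$, and the identities follow using $x_k=5w_k+q(z_k-w_k)$. The norm of $A$ is at most $\theta+2\delta$. Its square is at most $\rho$ because $(1-q)(1+2q/5)^2\le1-q/5$. □

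## 3 Liapunov analysis

The propositions of this section are proved in Appendix A.

### 3.1 Convex case: continuous and discrete time

**Proposition 3.1.** *Let $(x,v)$ solve (H-Sys) for $t\ge t_0>0$. Suppose $\frac t2e=b+\dot r$, with $b$ locally integrable and $r$ locally absolutely continuous. Then $\mathcal E=\frac{t^2}4(f(x)-f^*)+\frac12|v+r-x^*|^2$ satisfies*

$$\sqrt{\mathcal E(t)}\le\Big(\mathcal E(t_0)+\frac{\sqrt L}4\int_{t_0}^t\Big|r+\frac{\dot r}{\sqrt L}\Big|^2\Big)^{1/2}+\int_{t_0}^t|b|.$$

**Remark 3.2.** The rate $O(1/t^2)$ therefore holds if $b\in L^1$ and $r,\dot r\in L^2$. This fails without Hessian damping. On $\mathbb C$, take $f=\frac12|x|^2$ and $x=t^{-3/4}\exp(it)$. Then $\ddot x+\frac3t\dot x+\nabla f(x)+e=0$ with
$$e=\big(\tfrac{15}{16}t^{-11/4}-\tfrac{3i}2t^{-7/4}\big)\exp(it).$$
Both $r=-\int_t^\infty\frac s2e(s)\,ds$ and $\dot r$ are $O(t^{-3/4})$, yet $t^2f(x)\to\infty$.

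**Proposition 3.3.** *In (Nest-C), suppose that*
$$\varepsilon_k=b_k+(r_{k+1}-r_k)+\xi_k\quad(k<N),\qquad r_0=0.$$
*Suppose that, for some filtration, $b_k,r_{k+1},\xi_k$ are square integrable and $\mathcal F_{k+1}$-measurable, with $\mathbb E[\xi_k\mid\mathcal F_k]=0$. If $|v_0-x^*|\le R$, then*

$$\mathbb Ef(x_N)-f^*\le\frac{2L}{(N+1)^2}\Big[R+2\sum_{k<N}\|b_k\|+3\Big(\sum_{k\le N}\|r_k\|^2\Big)^{1/2}+2\Big(\sum_{k<N}\|\xi_k\|^2\Big)^{1/2}\Big]^2.$$

The choice $r=\xi=0$ recovers the rate under (1).

### 3.2 Strongly convex case: discrete time

Let $L=1$. Set $y_{-1}=x_0$ and $e_{-1}=-\nabla f(x_0)$, so that $p_k:=p(y_k)=x_{k+1}+e_k$ for all $k\ge-1$.

**Definition 3.4.** Given a splitting $\varepsilon_k=b_k+r_{k+1}-r_k$ for $k\ge0$, define

$$U_k=\frac{1-q^2}{q^2}\phi(y_{k-1})-\frac12|p_{k-1}|^2,\qquad Y_k^2=2U_k+|z_k+r_k|^2+|w_k|^2 .$$

**Proposition 3.5.** *Along (Nest-SC) we have $U_k\ge0$ and, with $\zeta_k=(\theta+\delta)r_k+\rho\varepsilon_{k-1}$,*

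$$Y_{k+1}\le\big(\rho Y_k^2+|\zeta_k|^2\big)^{1/2}+|b_k|+q|r_k|.$$

## 4 Sharp rates for the stochastic accelerated method

### 4.1 Convex case: discrete time

**Definition 4.1.** A *modulus* is a sequence of functions $\omega_k:(0,\infty)\to(0,\infty)$ such that $\omega_{k+1}\le\omega_k$, each $\omega_k(m)$ is nondecreasing in $m$, and each $\omega_k(m)/m$ is nonincreasing in $m$. The errors *obey* $\omega$ if

$$\|\varepsilon_k+\dots+\varepsilon_{k+m-1}\|\le\omega_k(m)\qquad\text{for all integers }k\ge0,\ m\ge1.$$

For $N\ge1$, define $K_N>0$ and real numbers $m_0,\dots,m_{N-1}>0$ by

$$m_k\,\omega_k(m_k)=K_N,\qquad\sum_{k<N}m_k^{-2}=1. \tag{6}$$

Each map $m\mapsto m\omega_k(m)$ is a continuous increasing bijection of $(0,\infty)$. Hence (6) has a unique solution, and $1\le m_0\le\dots\le m_{N-1}$.

**Theorem 4.2.** *There is a universal constant $c>0$ such that the following holds for every modulus $\omega$ and all $L>0$, $R\ge0$, $N\ge1$.*

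*(i) If $f$ is convex and $L$-smooth, $|v_0-x^*|\le R$, and the errors obey $\omega$, then (Nest-C) satisfies*
$$\mathbb Ef(x_N)-f^*\le\frac{2L(R+18K_N)^2}{(N+1)^2}.$$

*(ii) In dimension at most $N$, there are such a function, such a starting point $x_0=v_0$, and deterministic errors obeying $\omega$, for which*
$$f(x_N)-f^*\ge\frac{cL(R+K_N)^2}{N^2}.$$

Part (i) assumes neither independence nor zero mean, and the errors may depend on the iterates. Part (ii) is proved in Appendix B.

*Proof of (i).* Let $a_0=0$ and $a_{n+1}=\min(a_n+\lceil m_{a_n}\rceil,N)$, stopping when $a_{M+1}=N$. Put $\alpha_n=1/m_{a_n}\le1$. For $n<M$, the block $[a_n,a_{n+1})$ has at least $1/\alpha_n$ elements, each with $m_k^{-2}\ge\alpha_{n+1}^2$. Therefore

$$1\ge\sum_{n<M}\frac{\alpha_{n+1}^2}{\alpha_n}\ge\sum_{n<M}(2\alpha_{n+1}-\alpha_n)\ge\sum_{n\le M}\alpha_n-2\alpha_0,$$

and so $\sum_n\alpha_n\le3$.

On block $n$ let $r_k=\sum_{a_n\le i<k}\varepsilon_i$, and let $r_N=0$. Let $b_k$ equal the sum of the weighted errors over the block when $k$ is its last index, and zero otherwise. Then $\varepsilon_k=b_k+r_{k+1}-r_k$.

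The block sum has norm at most $\omega_{a_n}(2m_{a_n})\le2K_N\alpha_n$. At most $1/\alpha_n$ of the $r_k$ in the block are nonzero, and each has norm at most $K_N\alpha_n$. Thus $\sum\|b_k\|\le6K_N$ and $\sum\|r_k\|^2\le3K_N^2$. Apply Proposition 3.3 with $\xi=0$, noting that $12+3\sqrt3<18$. □

The next three statements are proved in Appendix C.

**Corollary 4.3.** *The rate $\mathbb Ef(x_k)-f^*=O(1/k^2)$ holds for every convex $L$-smooth $f$ on $\ell^2$ with a minimizer, every starting point, and all errors obeying $\omega$, if and only if $\sup_NK_N<\infty$. If $\omega_k(m)=s_km^H$ with $0\le H\le1$ and $s_k$ nonincreasing, then*

$$K_N=\Big(\sum_{k<N}s_k^{2/(1+H)}\Big)^{(1+H)/2}.$$

For orthogonal errors the criterion is exact for each individual sequence.

**Corollary 4.4.** *Let $e_k$ be nonzero, pairwise orthogonal vectors in $\ell^2$ whose closed span has infinite codimension. Suppose $(k+2)|e_k|$ is nonincreasing. The rate $O(1/k^2)$ holds for every convex $L$-smooth $f$ with a minimizer, and every starting point, if and only if*
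$$\sum_k(k|e_k|)^{4/3}<\infty.$$

These converses use unbounded dimension. In fixed dimension we prove less, namely that the critical exponent is the same.

**Proposition 4.5.** *Let $f$ be convex and $1$-smooth on $\mathbb R^2$, and equal to $|x|^4/4$ near $0$. For $0\le H\le1$ and $0\le\alpha<(1+H)/2$, there are errors obeying $C(k+1)^{-\alpha}m^H$, for some $C$, such that $k^2f(x_k)\to\infty$.*

**Remark 4.6.** For $\omega_k(m)=(k+1)^{-\alpha}m^H$ and fixed $L,R$, Theorem 4.2 gives

$$\sup\,(f(x_N)-f^*)\asymp\begin{cases}N^{-2},&\alpha>(1+H)/2,\\ N^{-2}(\log N)^{1+H},&\alpha=(1+H)/2,\\ N^{H-1-2\alpha},&0\le\alpha<(1+H)/2.\end{cases}$$

**Remark 4.7.** Errors with $\mathbb E\langle e_i,e_j\rangle=0$ for $i\ne j$ fall under $H=1/2$. For them $\|e_k\|=O(k^{-a})$ suffices when $a>7/4$, whereas (1) asks for $a>2$. Deterministic orthogonal errors of size $k^{-9/5}$ are thus admissible. They violate (1), their accumulated weighted errors are not square summable, and they are not martingale differences.

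### 4.2 Strongly convex case: discrete time

Let $E_k=f(x_k)-f^*+\frac\mu2|v_k-x^*|^2$ and $m=\lfloor(L/\mu)^{1/4}\rfloor$.

**Theorem 4.8.** *Suppose that the errors in (Nest-SC) satisfy*

$$\|e_j+\dots+e_{k-1}\|\le\sigma\theta^{k/2}\qquad(0\le j<k\le j+m). \tag{7}$$

*Then, with a universal constant $C$,*

$$\mathbb EE_k\le C\theta^k\Big(E_0+\frac{\sigma^2}{\sqrt{\mu L}}\Big).$$

*For $L\ge4\mu$, the term $\sigma^2/\sqrt{\mu L}$ is sharp up to a universal factor. Moreover, for each $f$ and each square integrable error sequence, $\mathbb EE_k=O(\theta^k)$ if and only if $\|e_k\|=O(\theta^{k/2})$.*

Without errors, the method is known to converge faster than $\theta^k$ (Lessard et al., 2016; Gannot, 2022), and Pokutta & Stellato (2026) determine its exact asymptotic rate. This slack explains the last assertion. The window length and the uniform constant require the dissipation as well.

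*Proof.* Let $s=\sigma/q$. Define $b_k,r_k$ as in the proof of Theorem 4.2(i), using blocks of length $m$. For $k\ge1$, (7) gives $\|r_k\|,\|\varepsilon_{k-1}\|\le s\theta^{k/2}$, and hence $\|\zeta_k\|\le2s\theta^{(k+1)/2}$. Also $\|b_k\|\le s\theta^{(k+1)/2}\mathbf 1_{m\mid k+1}$. If $m=1$ then $r=0$, and otherwise $\theta\ge3/4$.

Put $\bar Y_k=\theta^{-k/2}\|Y_k\|$ and $a=\sqrt{1-q/5}$. Proposition 3.5 yields

$$\bar Y_{k+1}\le(a^2\bar Y_k^2+4s^2)^{1/2}+s\mathbf 1_{m\mid k+1}+2qs\qquad(k\ge1).$$

Since $q^2|x_0|^2$ and $|\nabla f(x_0)|^2$ are at most $2f(x_0)$, the step $k=0$ gives $\bar Y_1\le C\sqrt{E_0}/q+s$. We iterate using

$$\sqrt{(X+B)^2+Z^2}\le\sqrt{X^2+Z^2}+B\qquad(B\ge0). \tag{8}$$

Because $1-a\ge q/10$ and $qm\ge\sqrt q/2$, we obtain

$$\bar Y_k\le\bar Y_1+\frac{2s}{\sqrt{1-a^2}}+\frac s{1-a^m}+\frac{2qs}{1-a}\le\bar Y_1+\frac{Cs}{\sqrt q}.$$

Next, $|x_k|+|v_k|+|p_{k-1}|\le C(Y_k+|r_k|+|\varepsilon_{k-1}|)$. If $q\le1/2$, bound $f(x_k)$ by (5) and the definition of $U_k$. If $q>1/2$, use $f(x_k)\le2q^2|x_k|^2$. In both cases
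$$E_k\le Cq^2\big(Y_k^2+|r_k|^2+|\varepsilon_{k-1}|^2\big).$$
Taking expectations proves the upper bound.

For sharpness, let $q\le1/2$ and $f=\frac q2|x|^2$ on $\mathbb C$. The scheme becomes
$$(1+q)(x_{k+1}+e_k)=2\theta x_k-\theta^2x_{k-1}.$$
With $\lambda=\sqrt\theta\exp(i\sqrt q)$, it is solved by $x_k=\lambda^k$ and

$$e_k=-\lambda^{k-1}\frac{(\lambda-\theta)^2+q\lambda^2}{1+q}=O(q^{3/2}\theta^{k/2}).$$

Since $\theta^{-m/2}\le C$, condition (7) holds with $\sigma=Cq$. The homogeneous recurrence has roots $\theta/(1\pm i\sqrt q)$. So for these errors and every starting point, $\theta^{-k}f(x_k)\to q/2$, which has order $\sigma^2/q$.

Finally, $\|e_k\|=O(\theta^{k/2})$ implies (7) for some $\sigma$. The converse follows from $e_k=y_k-\nabla f(y_k)-x_{k+1}$ and $|x_k|,|v_k|\le\sqrt{2E_k}/q$. □

## References

Anonymous. Nesterov's method is the discretization of a differential equation with Hessian damping. Manuscript under double-blind review, n.d.

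H. Attouch, J. Fadili, and V. Kungurtsev. On the effect of perturbations in first-order optimization methods with inertia and Hessian driven damping. arXiv:2106.16159, 2021.

M. Cohen, J. Diakonikolas, and L. Orecchia. On acceleration with noise-corrupted gradients. *ICML*, 2018.

Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 145, 2014.

O. Gannot. A frequency-domain analysis of inexact gradient methods. *Math. Program.*, 194, 2022.

Y. Gao, A. Rodomanov, J. Rack, and S. Stich. Accelerated distributed optimization with compression and error feedback. arXiv:2503.08427, 2025.

M. Gordin. The central limit theorem for stationary processes. *Soviet Math. Dokl.*, 10, 1969.

A. Koloskova, R. McKenna, Z. Charles, K. Rush, and B. McMahan. Gradient descent with linearly correlated noise: theory and applications to differential privacy. arXiv:2302.01463, 2023.

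H. Kushner and D. Clark. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

M. Laborde and A. Oberman. Nesterov's method with decreasing learning rate leads to accelerated stochastic gradient descent. arXiv:1908.07861, 2019.

G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 133, 2012.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26, 2016.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Springer, 2013.

C. Park, J. Park, and E. Ryu. Factor-$\sqrt2$ acceleration of accelerated gradient methods. *Appl. Math. Optim.*, 88, 2023.

S. Pokutta and B. Stellato. The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125, 2026.

S. Salzo. The iterates of FISTA converge even under inexact computations and stochastic gradients. arXiv:2511.12665, 2025.

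M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NIPS*, 2011.

B. Shi, S. Du, M. Jordan, and W. Su. Understanding the acceleration phenomenon via high-resolution differential equations. *Math. Program.*, 195, 2022.

W. Su, S. Boyd, and E. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *NIPS*, 2014.

A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 161, 2017.

## A Proofs of the Liapunov estimates

*Proof of Proposition 3.1.* Let $h=1/\sqrt L$, $\gamma=\frac t2\nabla f(x)$ and $w=v+r-x^*$, so that $\dot w=-\gamma-b$. Then

$$\dot{\mathcal E}=\tfrac t2\big(f(x)-f^*-\langle\nabla f(x),x-x^*\rangle\big)-h|\gamma|^2-\langle\gamma,r+h\dot r\rangle-\langle w+h\gamma,b\rangle.$$

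The first term is nonpositive by convexity. Smoothness gives $|w|^2+h^2|\gamma|^2\le2\mathcal E$. Hence
$$\dot{\mathcal E}\le\frac{|r+h\dot r|^2}{4h}+2|b|\sqrt{\mathcal E},$$
and the square root form of Gronwall's lemma gives the claim. □

*Proof of Proposition 3.3.* Let $U_0=0$ and $U_{k+1}=\tau_k^2\phi(y_k)\ge0$. Put
$$w_k=v_k+r_k,\qquad Y_k^2=2U_k+|w_k|^2,\qquad \zeta_k=r_k+\tfrac k{k+1}\varepsilon_{k-1}.$$
Apply (4) at $y_k,y_{k-1}$ with $\lambda=1-1/\tau_k$, and multiply by $\tau_k^2$. Since $\tau_k^2-\tau_k=\tau_{k-1}^2-\frac14$, identity (3) gives

$$U_{k+1}-U_k\le\langle\gamma_k,w_k-\gamma_k-\zeta_k\rangle.$$

Consequently

$$2U_{k+1}+|w_k-\gamma_k|^2\le Y_k^2-|\gamma_k|^2-2\langle\gamma_k,\zeta_k\rangle\le Y_k^2+|\zeta_k|^2 .$$

Now $w_{k+1}=w_k-\gamma_k-\xi_k-b_k$, and $w_k-\gamma_k$ is $\mathcal F_k$-measurable. Minkowski's inequality gives
$$\|Y_{k+1}\|\le\big(\|Y_k\|^2+\|\zeta_k\|^2+\|\xi_k\|^2\big)^{1/2}+\|b_k\|.$$

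By (5), $2\tau_{N-1}^2f(x_N)\le Y_N^2+|\varepsilon_{N-1}|^2$. Write $[r]=(\sum\|r_k\|^2)^{1/2}$, and similarly for $\varepsilon$ and $\xi$. Iterating with (8), we find

$$\tau_{N-1}\sqrt{2\,\mathbb Ef(x_N)}\le R+[r]+[\varepsilon]+[\xi]+\sum\|b_k\|.$$

It remains to use $[\varepsilon]\le\sum\|b_k\|+2[r]+[\xi]$. □

*Proof of Proposition 3.5.* The function $\tilde f=(f-\frac{q^2}2|\cdot|^2)/(1-q^2)$ satisfies the hypotheses of Lemma 2.2, and

$$\nabla\tilde f(y_k)=\frac{q\gamma_k}{1-q^2},\qquad\tilde p(y_k)=\frac{p_k}{1-q^2},\qquad\tilde\phi(y_k)=\frac{q^2U_{k+1}}{(1-q^2)^2}.$$

Hence $U_k\ge0$. Put $Z_k=(z_k+r_k,w_k)$. By (4) and Lemma 2.3,

$$U_{k+1}-\rho U_k\le q^{-1}\langle\gamma_k,p_k-\rho p_{k-1}\rangle=\langle\gamma_k,(AZ_k)_1-\gamma_k-\zeta_k\rangle.$$

As in the preceding proof, this implies $2U_{k+1}+|AZ_k-(\gamma_k,0)|^2\le\rho Y_k^2+|\zeta_k|^2$. Finally,
$$Z_{k+1}=AZ_k-(\gamma_k,0)-(b_k,0)+\big((q-\delta)r_k,-\delta r_k\big),$$
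and the last vector has norm at most $q|r_k|$. □

## B Proof of Theorem 4.2(ii)

Write $K=K_N$. Replacing $f$ by $\lambda^2f(\cdot/\lambda)$, and multiplying the iterates and errors by $\lambda>0$, preserves the scheme and the smoothness constant. It therefore suffices to find errors obeying a universal multiple of $\omega$.

Fix a sufficiently large universal integer $Q$, and let $\eta=1/Q$. Constants in $O(\cdot)$ are absolute and independent of $Q$. Constants $C_Q$ depend only on $Q$.

### B.1 A one dimensional example

We first use a Huber function, as in Drori & Teboulle (2014). Let $R'=R+\omega_0(1)$ and $\sigma=R'/(2N^2)$. Let $f(x)=x^2/2$ for $|x|\le\sigma$, and $f(x)=\sigma|x|-\sigma^2/2$ otherwise. Take $x_0=v_0=R$, $e_0=-\omega_0(1)$, and no other errors.

Since $|f'|\le\sigma$ and $\sum_{k<N}\tau_k\le N^2$, we have $v_k\ge R'/2$ for $1\le k\le N$. By (2), $x_N\ge R'/2$, so

$$f(x_N)\ge\frac{(R+\omega_0(1))^2}{8N^2}. \tag{9}$$

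It remains to obtain a lower bound of order $K^2/N^2$ starting from the minimizer, and to take the better of the two examples.

### B.2 The blocks

Put $m_k=\infty$ for $k\ge N$. Define integer intervals $I_n=[a_n,a_{n+1})$ by $a_0=Q^3$, $\ell_0=Q^2$, $a_{n+1}=a_n+\ell_n$ and

$$\ell_{n+1}=\begin{cases}\lceil(1+\eta)\ell_n\rceil&\text{if }\ell_n<Qm_{a_{n+1}},\\ \ell_n&\text{otherwise.}\end{cases}$$

By induction,

$$\ell_n\le\ell_{n+1}\le(1+2\eta)\ell_n,\qquad\ell_n\le2\eta a_n,\qquad\ell_n\le Q^2m_k\quad(k\in I_n). \tag{10}$$

Over the indices in the first case, the sum of $1/\ell_n$ is dominated by a geometric series with sum $\eta(1+\eta)$. In the second case, $1/\ell_n\le\eta^2\sum_{k\in I_n}m_k^{-2}$. Hence

$$\sum_n1/\ell_n\le3\eta. \tag{11}$$

If $\sum_{k<a_3}m_k^{-2}\ge1/2$, then $m_0^2\le2a_3\le C_Q$. Thus $K\le m_0^2\omega_0(1)\le C_Q\omega_0(1)$, and (9) finishes the proof. We may therefore assume $\sum_{a_3\le k<N}m_k^{-2}>1/2$. Then $N-1\in I_M$ for some $M\ge3$.

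For $n\ge1$ put $d_n=\omega_{a_{n+2}}(\ell_{n+2})$, and for $n\ge0$ put $\Lambda_n=Qd_1+\sum_{1\le j\le n}d_j$. If $k\in I_{n+2}$ and $k<N$, then (10) gives

$$\frac{d_n}{\ell_{n+2}}\ge\frac{\omega_k(Q^2m_k)}{Q^2m_k}\ge\frac{\eta^2K}{m_k^2}.$$

Also $d_{n+1}\le(1+2\eta)d_n$. Summing the first inequality, and using induction on the second, we get

$$\Lambda_M\ge\eta^2K/2,\qquad d_{n+1}\le2\eta\Lambda_n\quad(n\ge0). \tag{12}$$

### B.3 The trajectory

Let $T_n=\sum_{k\in I_n}\tau_k$. For $n\ge1$, let $h_n$ be the hat sequence which vanishes for $k\le a_{n-1}$ and for $k\ge a_{n+1}$, with increments $h_n(k+1)-h_n(k)$ equal to $\tau_k/T_{n-1}$ on $I_{n-1}$ and to $-\tau_k/T_n$ on $I_n$. Define

$$\beta_n=\frac{\sum_jjh_n(j)}{\sum_jjh_{n+1}(j)},\qquad V_n=h_n-\beta_nh_{n+1},\qquad X_n(k)=\frac2{k(k+1)}\sum_{j\le k}jV_n(j),$$

with $X_n(0)=0$. By the choice of $\beta_n$, both $V_n(k)$ and $X_n(k)$ vanish unless $a_{n-1}<k<a_{n+2}$.

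Over a bounded number of consecutive blocks, $k$ and the block length vary by factors $1+O(\eta)$. Also $1/\ell_n\le\eta^2$. Comparing sums with integrals therefore gives $\beta_n=1+O(\eta)$ and $T_n=\frac12a_n\ell_n(1+O(\eta))$. In the same way, for $n\ge2$ and $k=a_n+s\ell_n$ with $0\le s\le1$,

$$\begin{aligned}(V_{n-1},V_n,V_{n+1})(k)&=B'(s)+O(\eta),\\ (X_{n-1},X_n,X_{n+1})(k)&=\frac{2\ell_n}{a_n}\big(B(s)+O(\eta)\big).\end{aligned} \tag{13}$$

Here $B(s)=\big(\frac12(1-s)^2,\ \frac12+s-s^2,\ \frac12s^2\big)$ lists the pieces of the quadratic B-spline.

Let $u_1,u_2,\dots$ be orthonormal. For amplitudes $c_n>0$ to be chosen, set

$$v_k=\sum_nc_nV_n(k)u_n,\qquad x_k=\sum_nc_nX_n(k)u_n,\qquad G_k=\frac{v_k-v_{k+1}}{\tau_k}.$$

These sequences start at $0$ and satisfy (2). They therefore satisfy the recursions (Nest-C) for any splitting $G_k=g_k+e_k$. The vector $G_k$ is constant on each block. On $I_n$, $n\ge2$, we split it as $g^n+e^n$, where

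$$\begin{aligned}T_ne^n&=d_{n-1}u_{n-1}-d_{n+1}u_{n+1},\\ T_ng^n&=-(\beta_{n-1}c_{n-1}+d_{n-1})u_{n-1}+(1+\beta_n)c_nu_n-(c_{n+1}-d_{n+1})u_{n+1}.\end{aligned}$$

For $k\in I_n$ put $g_k=g^n$, $e_k=e^n$ and $p_k=x_{k+1}+e^n$. Write $p^n=p_{a_{n+1}-1}$ for the last such point of the block.

### B.4 The amplitudes

**Lemma B.1.** *Starting from $c_1=c_2=Qd_1$, the amplitudes can be chosen so that, for all $n\ge2$,*

$$\langle g^n-g^{n+1},p^n\rangle=0,\qquad c_{n+1}=(1+O(\eta))c_n,\qquad c_n\ge\Lambda_n/8. \tag{14}$$

*Proof.* We have $c_2\ge\Lambda_2/8$. Suppose $c_1,\dots,c_n$ have been chosen, with the first two assertions valid below $n$ and the third valid up to $n$. By (12), each of $d_1,\dots,d_{n+1}$ is at most $16\eta c_n$.

Try $c_{n+1}=tc_n$ with $t\in[1/2,2]$. By (13),

$$p^n=\frac{\ell_nc_n}{a_n}\big(u_n+tu_{n+1}+O(\eta)\big).$$

This vector has no $u_{n+2}$ component, so the following products do not involve $c_{n+2}$:

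$$\langle g^n,p^n\rangle=\frac{2c_n^2}{a_n^2}\big(2-t^2+O(\eta)\big),\qquad\langle g^{n+1},p^n\rangle=\frac{2c_n^2}{a_n^2}\big(2t^2-1+O(\eta)\big). \tag{15}$$

By the intermediate value theorem they agree for some $t$, and then $t=1+O(\eta)$. These estimates use only (10), the bound $16\eta c_n$, and the fact that successive amplitude ratios lie in $[1/2,2]$. Their constants therefore do not grow along the induction.

To bound $c_{n+1}$ from below, we follow the energy. Put $\phi_k=\langle g_k,p_k\rangle$ and $W_k=\tau_{k-1}^2\phi_{k-1}+\frac12|v_k|^2$. Let $k\in I_j$ with $3\le j\le n$. Then $\langle g_k,p_{k-1}\rangle=\phi_{k-1}$. Indeed, either $g_k=g_{k-1}$, or $k=a_j$ and the first equation of (14) applies. So (3) gives the exact identity

$$W_{k+1}-W_k=-\langle v_k,\varepsilon_k\rangle-\tfrac14\phi_{k-1}-|\gamma_k|^2-\tfrac k{k+1}\langle\gamma_k,\varepsilon_{k-1}\rangle+\tfrac12|\gamma_k+\varepsilon_k|^2 .$$

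The vectors $\gamma_k,\varepsilon_k,\varepsilon_{k-1}$ are $O(c_j/\ell_j)$, and $\phi_{k-1}=O(c_j^2/a_j^2)$. Summing over $I_j$ and using (13),

$$W_{a_{j+1}}-W_{a_j}=\big(\tfrac12+O(\eta)\big)c_j(d_{j-1}+d_{j+1})+O(c_j^2/\ell_j).$$

By (13) and (15), $W_{a_j}=(\frac32+O(\eta))c_j^2$ for $3\le j\le n+1$. Thus $\hat c_j=(2W_{a_j}/3)^{1/2}$ equals $(1+O(\eta))c_j$. Dividing the last display by $\frac32(\hat c_j+\hat c_{j+1})$ gives

$$\hat c_{j+1}\ge(1-C/\ell_j)\,\hat c_j+d_{j+1}/7\qquad(3\le j\le n),$$

with $C$ absolute. Moreover $\hat c_3=(1+O(\eta))Qd_1\ge\Lambda_3/7$. By (11), $\hat c_{n+1}\ge(1-3C\eta)\Lambda_{n+1}/7$. For $Q$ large this gives $c_{n+1}\ge\Lambda_{n+1}/8$. □

### B.5 The objective function

**Lemma B.2.** *For $n,j\ge2$ and $k\in I_n$, we have $\langle g^n,p_k\rangle\ge\max(0,\langle g^j,p_k\rangle)$.*

*Proof.* Put $s=(k+1-a_n)/\ell_n$ and $\nu=4c_n^2/a_n^2$. Identify triples with vectors in the span of $u_{n-1},u_n,u_{n+1}$. By (13) and (14),

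$$g^n=\frac{2c_n}{a_n\ell_n}\big((-1,2,-1)+O(\eta)\big),\qquad p_k=\frac{2c_n\ell_n}{a_n}\big(B(s)+O(\eta)\big).$$

The formula for $g^n$, with shifted coordinates, also holds for $g^{n\pm1}$ and $g^{n\pm2}$ when these are defined. Therefore

$$\langle g^n,p_k\rangle=\nu\big(\tfrac12+3s(1-s)+O(\eta)\big)>0. \tag{16}$$

The product $\langle g^j,p_k\rangle$ vanishes for $|j-n|\ge3$, and is at most $O(\eta)\nu$ for $|j-n|=2$.

For the neighbors, let $\Delta_k^\pm=\langle g^n-g^{n\pm1},p_k\rangle$, where the minus sign is needed only for $n\ge3$. Then

$$\Delta^+_k=\nu\big((1-s)(1+5s)+O(\eta)\big),\qquad\Delta_k^-=\nu\big(s(6-5s)+O(\eta)\big).$$

So $\Delta_k^+>0$ for $s\le3/4$, and $\Delta_k^->0$ for $s\ge1/4$.

Near the ends of the block we use increments. We have $x_{k+1}-x_k=(v_{k+1}-x_k)/\tau_k$, with $|x_k|=O(\eta c_n)$. For $k>a_2$, the errors $e_k,e_{k-1}$ are $O(\eta c_n/(a_n\ell_n))$. Hence $p_k-p_{k-1}=\frac{2c_n}{a_n}(B'(s)+O(\eta))$, and

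$$\Delta^+_k-\Delta^+_{k-1}=\frac\nu{\ell_n}\big(4-10s+O(\eta)\big),\qquad\Delta^-_k-\Delta^-_{k-1}=\frac\nu{\ell_n}\big(6-10s+O(\eta)\big).$$

For $s\ge3/4$, $\Delta^+$ decreases to its value at $a_{n+1}-1$. For $s\le1/4$, $\Delta^-$ increases from its value at $a_n-1$. Both of these values are zero by (14). □

Let $D$ be the convex hull of $0,g^2,\dots,g^M$ in $\mathbb R^{M+1}$, and define

$$f(y)=\max_{g\in D}\big\{\langle g,y\rangle-\tfrac12|g|^2\big\}.$$

This function is convex, its minimum is $f(0)=0$, and its gradient is the projection onto $D$. In particular it is $1$-smooth. The dimension $M+1$ is at most $N$.

For $k\in I_n$ with $2\le n\le M$, we have $y_k=g^n+p_k$. Lemma B.2 says that $\langle p_k,g-g^n\rangle\le0$ for all $g\in D$. Hence $\nabla f(y_k)=g^n$.

Complete the errors by setting $e_k=G_k-\nabla f(y_k)$ for $k<a_2$, and reset $e_k=0$ for $k\ge N$. Then $(x_k,v_k)_{k\le N}$ is a trajectory of (Nest-C) for $f$. By (16), (14) and (12),

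$$f(x_N)\ge\langle g^M,x_N\rangle-\tfrac12|g^M|^2\ge\frac{c_M^2}{a_M^2}\ge\frac{\eta^4K^2}{256N^2}.$$

### B.6 The errors obey the modulus

For $k<a_2$, the vectors $G_k$ and $y_k$ involve only $c_1=c_2=Qd_1$, and $|\nabla f(y_k)|\le|y_k|$. Thus

$$|\varepsilon_k|\le C_Qd_1\le C_Q\,\omega_{a_3}(1)\qquad(k<a_2). \tag{17}$$

There are at most $C_Q$ such terms. Together they contribute at most $C_Q\omega_k(1)$ to a window $[k,k+m)$.

Now consider the part $J$ of this window lying in $[a_2,N)$. There, the $u_j$ component of the weighted errors is supported in $I_{j-1}\cup I_{j+1}$, and

$$|\langle\varepsilon_i,u_j\rangle|\le2d_j/\ell_{j+2}. \tag{18}$$

Its total is $-d_j$ on a complete block $I_{j-1}$, and $+d_j$ on a complete block $I_{j+1}$. Its sum over $J$ therefore vanishes unless an endpoint of $J$ lies strictly between $a_{j-1}$ and $a_{j+2}$. This happens for at most six values of $j$. For each of them $k<a_{j+2}$, and the sum has absolute value at most

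$$2d_j\min(1,m/\ell_{j+2})\le2\omega_{a_{j+2}}(m)\le2\omega_k(m).$$

So the errors obey $C_Q\omega$. Since $Q$ is universal and the starting point is $0$, rescaling completes the proof. □

## C Proofs of the threshold statements

*Proof of Corollary 4.3.* Sufficiency is Theorem 4.2(i). Otherwise, choose $N_j$ with $K_{N_j}\ge4^j$ for $j\ge1$. Take the example of Theorem 4.2(ii) for $N_j$ and $R=0$, and rescale it by $2^{-j}$.

The orthogonal direct sum of these functions is finite, convex and $L$-smooth on $\ell^2$, because each summand lies between $0$ and $\frac L2|\cdot|^2$. The combined errors obey $\omega$. The scheme acts separately on the summands, so $N_j^2f(x_{N_j})\ge cL4^j$.

The formula for $K_N$ follows by inserting $m_k=(K_N/s_k)^{1/(1+H)}$ in (6). □

*Proof of Corollary 4.4.* With $s_k=|\varepsilon_k|$, the errors obey $\omega_k(m)=s_k\sqrt m$. This gives sufficiency.

Suppose the series diverges. Let $\hat f$ and $\hat\varepsilon_k$ be the counterexample of Corollary 4.3 for this modulus. We claim that, after a further rescaling,

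$$\Big|\sum\alpha_k\hat\varepsilon_k\Big|^2\le\sum\alpha_k^2s_k^2\qquad\text{for all finitely supported real }\alpha. \tag{19}$$

It is enough to check this, up to a universal factor, for each summand. The single error of B.1, and the boundedly many errors in (17), have size at most $C_Qs_k$. For the other errors, (18) shows that coordinate $j$ has at most $2\ell_{j+2}$ nonzero entries, of size at most $2s_k/\sqrt{\ell_{j+2}}$. Apply the Cauchy–Schwarz inequality in each coordinate and sum. Each $k$ occurs in only two coordinates, so (19) follows.

By (19), the map $\varepsilon_k\mapsto\hat\varepsilon_k$ extends to a linear contraction $P$ on the closed span of the errors. Extend it by $(I-PP^*)^{1/2}$ on the orthogonal complement, identified with $\ell^2$. The resulting operator $\Pi$ satisfies $\Pi\Pi^*=I$.

The function $f=\hat f\circ\Pi$ is convex and $L$-smooth, with minimizer $0$. Starting from $0$, the vectors $\Pi x_k$ are the iterates for $\hat f$ and $\hat\varepsilon$. Hence $k^2f(x_k)$ is unbounded. □

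*Proof of Proposition 4.5.* Choose $\kappa\in(1/3,1/2)$ with $(3+H)\kappa-1\ge\alpha$, and let $\varphi(t)=t^{1-\kappa}/(1-\kappa)$. In $\mathbb C$, prescribe $x_0=v_0=0$ and $x_k=k^{-\kappa}\exp(i\varphi(k))$ for $k\ge1$. Then $k^2f(x_k)\to\infty$. This is a trajectory for the errors $e_k=y_k-\nabla f(y_k)-x_{k+1}$, where $y_0=0$ and $y_k=x_k+\frac{k-1}{k+2}(x_k-x_{k-1})$.

Put $\lambda=k^{-\kappa}$ and $u=1/k$. For large $k$, the ratios

$$\frac{x_{k\pm1}}{x_k}=(1\pm u)^{-\kappa}\exp\Big(i\lambda\frac{(1\pm u)^{1-\kappa}-1}{(1-\kappa)u}\Big)$$

are convergent power series in $(\lambda,u)$, and so is $e_k/x_k$. Modulo monomials divisible by $\lambda^3$, $\lambda u$ or $u^2$,

$$\frac{x_{k\pm1}}{x_k}\equiv1\pm(i\lambda-\kappa u)-\frac{\lambda^2}2,\qquad\frac{y_k}{x_k}\equiv1+i\lambda-\kappa u+\frac{\lambda^2}2,\qquad\frac{\nabla f(y_k)}{x_k}\equiv\lambda^2 .$$

Thus $e_k/x_k\equiv0$. Since $u\le\lambda^2$, it follows that $\varepsilon_k=\Phi(k)\exp(i\varphi(k))$, with $\Phi(t)=O(t^{1-4\kappa})$ and $\Phi'(t)=O(t^{-4\kappa})$.

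Define $\Psi(t)=\Phi(t)/\big(\exp(i\varphi(t+1)-i\varphi(t))-1\big)$. Then $\Psi=O(t^{1-3\kappa})$, $\Psi'=O(t^{-3\kappa})$, and
$$\varepsilon_k=\Psi(k)\big(\exp(i\varphi(k+1))-\exp(i\varphi(k))\big).$$
Since $3\kappa>1$, summation by parts bounds every window sum starting at $k$ by $Ck^{1-3\kappa}$. Combining this with the bound on each term,

$$|\varepsilon_k+\dots+\varepsilon_{k+m-1}|\le Ck^{1-4\kappa}\min(m,k^\kappa)\le Ck^{1-(3+H)\kappa}m^H\le Ck^{-\alpha}m^H.$$

Enlarging $C$ accounts for the finitely many initial errors. □
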